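# CONVERGENCE OF FINITE-HORIZON VALUES IN RISK-SENSITIVE MARKOV GAMES WITH ARBITRARY SIGNALS AND NONSTATIONARY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zero-sum Markov games with finitely many states, actions, and signals are considered. The state may be hidden, the signals may be private, and no communication or mixing condition is imposed. It is shown that, for every continuous functional $\Phi$ of the empirical path of the play, the value of the $n$-stage game with payoff $\mathrm e^{n\Phi}$ has an exponential growth rate. Consequently, for every nonzero risk sensitivity, the normalized finite-horizon values converge, and so do the normalized discounted values. The risk-neutral version of this statement, conjectured by Mertens, is known to be false. The finite-horizon values still converge when the data follow a continuous curve over the horizon, up to errors that vanish on average, provided that the set of possible transitions is fixed.

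*Keywords:* Asymptotic value; nonstationary value iteration; private signals; Laplace principle; Büchi automaton; scale invariance

2020 Mathematics Subject Classification: Primary 91A15; 90C40. Secondary 60F10; 93E20

## 1. Introduction

The subject of this paper is a finite Markov chain driven by a controller and an opponent, each with finitely many actions and finitely many private signals. The total cost is assessed with a constant risk sensitivity $\lambda\neq0$, and the problem is the behaviour of the $n$-stage value $V_n$ for large $n$. Extending work of Federgruen and Schweitzer (1981), Cavazos-Cadena and Montes-de-Oca (2005) proved that nonstationary value iteration converges for a single risk-averse controller who sees the state, when the chain is irreducible under every stationary policy. Their method, a Schweitzer transformation followed by a Birkhoff contraction, needs the chain to forget its past. Positivity, reachability, or ergodicity is also assumed in the average cost results for hidden states of Fleming and Hernández-Hernández (1999) and Cavazos-Cadena and Hernández-Hernández (2005), and in those for games of Basu and Ghosh (2014) and Bäuerle and Rieder (2017). For the related matrix multiplication games of Asarin *et al.* (2016), convergence follows from subadditivity when the matrices preserve the interior of the orthant (see Akian *et al.* (2025)). That argument is lost when the set of states compatible with the observations changes irreversibly.

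Without such conditions, the basic question is whether $V_n/n$ converges at all. In the risk-neutral case it does so when states and actions are observed (Bewley and Kohlberg (1976)) and when there is no opponent (Rosenberg *et al.* (2002)). Mertens (1987) conjectured that it converges in every finite game with signals. Ziliotto (2016) refuted this with a game whose signals are public, so positive results need additional structure, such as the Doeblin condition of Chatterjee *et al.* (2026).

We prove that *the conjectured statement is true for every $\lambda\ne0$*, in every finite game with signals. This appears to be new even for a single risk-averse controller with a hidden state. It is a special case of Theorem 3.1, which asserts that the value of the game with payoff $\mathrm e^{n\Phi}$ has an exponential growth rate for every continuous functional $\Phi$ of the empirical path. Thus the limits that appear in a Laplace principle (see Dupuis and Ellis (1997)) exist for the values of all finite games. The theorem also gives limits for slowly varying data with a fixed set of possible transitions, for vanishing discount, and for optimal tail exponents outside a countable set of levels. These are existence results; we give no formula for the limits and no rate of convergence.

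The proof rests on (a) a transformation that removes the private signals and leads to a deterministic game of perfect information; and (b) an approximate scale invariance of deterministic games in which registers are copied and incremented. For (b), such a game is described, up to a small relative error, by an automaton that reads orders of magnitude in base $b$, and the descriptions for $b=2$ and $b=3$ are compared. The closest precedent for these descriptions is the work of Colcombet and Daviaud (2013) on one-player products of tropical matrices (see also Daviaud *et al.* (2016)). The comparison of two bases is suggested by the theorem of Cobham (1969). We also borrow the method of types (Csiszár (1998)), the aiming argument of Blackwell (1956), and Markov chain approximation on a grid (Kushner and Dupuis (2001)).

Section 2 sets up the model. The transformed game and the main result are given in Section 3. Scale invariance is established in Section 4, and the proofs are completed in Section 5.

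We write $\mathbb N=\{0,1,2,\dots\}$. The supremum, $\ell^1$, and Euclidean norms are $\|\cdot\|$, $|\cdot|_1$, and $|\cdot|_2$, respectively, and $\log0=-\infty$.

## 2. Decision model

The model consists of finite sets $S$ (states), $A$ and $B$ (actions), and $Y$ and $Z$ (signals), together with an initial distribution $\nu$ on $S$, a cost function $C\colon S\times A\times B\to\mathbb R$, and a transition law $p$. At time $t\in\mathbb N$ the system is in a state $X_t=x$. The controller chooses $A_t=a$ and, simultaneously, the opponent chooses $B_t=b$. The controller pays $C(x,a,b)$, and a triple $(x',y,z)$ is drawn with probability $p(x',y,z\mid x,a,b)$. The next state is $x'$, the controller is told only $y$, and the opponent is told only $z$.

Observed states, observed actions, and public signals are all special cases. Private information about the initial state can be produced by an extra stage of zero cost. If $B$ is a singleton, the model is a partially observable Markov decision process.

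Let $\mathbb T$ be the set of *possible transitions*, that is, of the tuples $(x,a,b,x',y,z)$ at which $p$ is positive. We regard $C$ and $p$ as functions on $\mathbb T$, and write $T_t\in\mathbb T$ for the transition made at time $t$.

**Definition 2.1.** (*Policy.*) A pure policy of a player specifies each action as a function of that player's earlier signals. A policy is a probability distribution over pure policies. Policies of the controller and of the opponent are denoted by $\pi$ and $\tau$, and the two players randomize independently. The resulting probability and expectation are $\mathrm P^{\pi,\tau}$ and $\mathrm E^{\pi,\tau}$. A subscript $x$ indicates that $X_0=x$.

**Definition 2.2.** (*Performance index.*) For $\lambda\neq0$, the $n$-stage $\lambda$-sensitive value is
$$
V_n:=\min_\pi\max_\tau\frac1\lambda\log \mathrm E^{\pi,\tau}\Big[\exp\Big(\lambda\sum_{t=0}^{n-1}C(T_t)\Big)\Big]. \tag{2.1}
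$$
More generally, let $\mathcal X$ be the set of maps $\xi\colon[0,1]\to[0,1]^{\mathbb T}$ with nondecreasing components and $|\xi(u)|_1=u$. It is compact in the metric $\max_u|\xi(u)-\xi'(u)|_1$. The *empirical path* $\xi_n\in\mathcal X$ is the path whose derivative on $(t/n,(t+1)/n)$ is the unit vector indexed by $T_t$. For a continuous $\Phi\colon\mathcal X\to\mathbb R$, with modulus of continuity $\omega_\Phi$, put
$$
J_n(\pi,\tau,\Phi):=\frac1n\log\mathrm E^{\pi,\tau}[\mathrm e^{n\Phi(\xi_n)}],\qquad v_n(\Phi):=\min_\pi\max_\tau J_n(\pi,\tau,\Phi).
$$

By the minimax theorem, the minimum and maximum can be interchanged in both definitions.

### 2.1. The problem

We ask whether $V_n/n$ and $v_n(\Phi)$ converge. In (2.1) we also allow nonstationary data: stage $t$ of the $n$-stage game may use a cost function $C_{n,t}$ and a transition law $p_{n,t}$, subject to the following condition.

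**Assumption 2.1.** *There are cost functions $C^u$ and transition laws $p^u$, continuous in $u\in[0,1]$, such that*

(i) *every $p^u$ and every $p_{n,t}$ is positive exactly on $\mathbb T$;*

(ii) *with norms taken over $\mathbb T$,*
$$
\frac1n\sum_{t=0}^{n-1}\big(\|C_{n,t}-C^{t/n}\|+\|\log p_{n,t}-\log p^{t/n}\|\big)\to0\quad\text{as }n\to\infty .
$$

Nonstationary value iteration with approximations $(C_k,p_k)\to(C,p)$ corresponds to $(C_{n,t},p_{n,t})=(C_{n-t},p_{n-t})$. It satisfies the assumption, with a constant curve, if each $p_k$ has the same support as $p$.

**Remark 2.1.** Some condition on the supports is needed. Take $\lambda>0$ and an uncontrolled chain that starts at a state of cost 0. Suppose that it jumps to an absorbing state of cost 1 with probability $1/n$ per stage when the horizon $n$ is even, and never jumps when $n$ is odd. The data converge uniformly, but $V_n/n$ has both 0 and 1 as limit points.

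## 3. Transformed model and main result

Fix $\varepsilon>0$ and divide time into blocks of $L$ stages. Let $\mathcal N$ be a finite $\varepsilon$-net, for $|\cdot|_1$, of the probability distributions on $\mathbb T$, and put $O:=S\times\mathcal N$. The *summary* of a block is the pair $(x',\Delta)\in O$, where $x'$ is the state at the end of the block and $\Delta$ is the point of $\mathcal N$ nearest to the empirical distribution of its transitions. Ties are broken in a fixed way.

Let $\rho:=\min_{\mathbb T}p/|B|$, choose an integer $j_0$ with $\mathrm e^{-j_0\varepsilon}\le\rho$, and set
$$
G:=\{0\}\cup\{\mathrm e^{-j\varepsilon L}\colon j=0,1,\dots,j_0\},\qquad \Lambda:=G^{S\times O}.
$$
The cardinalities of $O$, $G$, and $\Lambda$ do not depend on $L$.

**Definition 3.1.** (i) A *labelled policy* is an $L$-stage policy of the controller with one extra move: after her last signal she chooses a label $m\in\Lambda$. A *table* is a map $\psi\colon S\times O\times\Lambda\to G$. It is *safe* if some labelled policy $\pi$ satisfies
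$$
\mathrm P_x^{\pi,\tau}[\text{the summary is }o\text{ and the label is }m]\le\psi(x,o,m) \tag{3.1}
$$
for all $x,o,m$ and all $L$-stage policies $\tau$.

(ii) A *track* of length $k$ is a sequence $(x_0,o_1,\dots,o_k)$ with $\nu(x_0)>0$ and $o_s=(x_s,\Delta_s)\in O$. Its path $\hat\xi\in\mathcal X$ has derivative $\Delta_s$ on $((s-1)/k,s/k)$.

(iii) The *transformed game* has $k$ rounds and perfect information. In round $s$ the minimizer chooses a safe table $\psi_s$, and then the maximizer chooses a label $m_s$. The payoff is
$$
\max_{\text{tracks}}\Big[\frac1{kL}\sum_{s=1}^k\log\psi_s(x_{s-1},o_s,m_s)+\Phi(\hat\xi)\Big], \tag{3.2}
$$
and the value is denoted by $\tilde v_k(\Phi)$.

The table $\psi\equiv1$ is safe. Moreover, (3.1) implies that
$$
\text{for every safe }\psi\text{ and every }x\text{, there are }o,m\text{ with }\psi(x,o,m)>0. \tag{3.3}
$$
Hence $|\tilde v_k(\Phi)|\le\|\Phi\|+j_0\varepsilon$. The two models are related as follows.

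**Lemma 3.1.** *If $L$ is large enough, the opponent has an $L$-stage policy $\tau^*$ with the following property. Let $\tau^\infty$ restart $\tau^*$ in every block, independently of the past. Then, for every continuous $\Phi$ and all large $n$, with $k=\lfloor n/L\rfloor$,*
$$
\tilde v_k(\Phi)-4\varepsilon-\omega_\Phi(2\varepsilon)\le\min_\pi J_n(\pi,\tau^\infty,\Phi)\le v_n(\Phi)\le\tilde v_k(\Phi)+2\varepsilon+\omega_\Phi(2\varepsilon).
$$

**Theorem 3.1.** *In every model with finite state, action, and signal sets, the following statements are true.*

(i) *For every continuous $\Phi\colon\mathcal X\to\mathbb R$, the limit $v(\Phi):=\lim_{n\to\infty}v_n(\Phi)$ exists.*

(ii) *For every $\varepsilon>0$ the opponent has a periodically restarting policy $\tau^\infty$, depending neither on $\Phi$ nor on the horizon, such that, for every continuous $\Phi$,*
$$
\liminf_{n\to\infty}\min_\pi J_n(\pi,\tau^\infty,\Phi)\ge v(\Phi)-6\varepsilon-2\omega_\Phi(2\varepsilon).
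$$

**Corollary 3.1.** *Consider a finite model and let $\lambda\ne0$.*

(i) *The sequence $V_n/n$ converges. The same is true for nonstationary data satisfying Assumption 2.1, and the limit then depends on these data only through the curve $(C^u,p^u)$.*

(ii) *For stationary data, the normalized discounted value*
$$
(1-\beta)\inf_\pi\sup_\tau\frac1\lambda\log\mathrm E^{\pi,\tau}\Big[\exp\Big(\lambda\sum_{t=0}^\infty\beta^tC(T_t)\Big)\Big]
$$
*converges as $\beta\uparrow1$.*

(iii) *For stationary data and every real $r$ outside a countable set,*
$$
I_n(r):=\frac1n\log\min_\pi\max_\tau\mathrm P^{\pi,\tau}\Big[\sum_{t=0}^{n-1}C(T_t)\ge nr\Big]
$$
*converges in $[-\infty,0]$.*

The limit in Corollary 3.1(i) need not be the optimal long-run average cost, and Theorem 3.1(ii) has no counterpart for the controller.

**Example 3.1.** Let $\lambda>0$ and let $B$, $Y$, and $Z$ be singletons. The state is a pair $(i,j)$. The sign $i\in\{-1,1\}$ is chosen uniformly and never changes. The component $j$ equals 0 until the controller decides to switch, and equals 1 afterwards. The cost is $(-1)^ji$.

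Jensen's inequality gives $V_n\ge0$, and switching at time $\lfloor n/2\rfloor$ keeps the total cost bounded. Hence $V_n/n\to0$. Under any single policy, however, some switching time in $\mathbb N\cup\{\infty\}$ has positive probability, and for one of the two signs the total cost is then $n-O(1)$. Every policy therefore has long-run $\lambda$-sensitive average cost 1.

Lemma 3.1, Theorem 3.1, and Corollary 3.1 are proved in Section 5.

## 4. Technical preliminaries

This section concerns deterministic games only, and its notation is independent of the decision model. Its goal is Lemma 4.5.

**Definition 4.1.** (*Arrows.*) A *node* $q$ is a symbol with a dimension $d(q)\ge1$. An *arrow* from $q$ to $q'$ is a pair $\alpha=(\sigma,w)$, where
$$
\sigma\colon\{1,\dots,d(q')\}\to\{1,\dots,d(q)\}
$$
is a nondecreasing map and $w\in(0,\infty)^{d(q')}$ is a vector of *weights*. The endpoints are part of the arrow, and a *loop* is an arrow with $q'=q$.

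The arrow represents the operation $v\mapsto v\circ\sigma+w$ on a vector of registers. Accordingly, for consecutive arrows and for $c>0$, we put
$$
(\sigma,w)(\sigma',w'):=(\sigma\circ\sigma',\,w\circ\sigma'+w'),\qquad c(\sigma,w):=(\sigma,cw),\qquad\min\alpha:=\min_iw_i.
$$
The distance between two arrows with the same endpoints and the same map is $\max_i|\log(w_i/w_i')|$. All other distances are infinite. The set of arrows at distance at most $\varepsilon$ from some element of $X$ is denoted by $X^\varepsilon$.

The weights of a product are sums of weights of its factors, so
$$
\operatorname{dist}(\alpha_1\cdots\alpha_n,\alpha_1'\cdots\alpha_n')\le\max_j\operatorname{dist}(\alpha_j,\alpha_j'). \tag{4.1}
$$

**Definition 4.2.** (*Forms and networks.*) (i) A *form* at $q$ is a family $\mathcal G$ of nonempty sets of arrows leaving $q$, closed under taking supersets, in which every member contains a finite member. Its members are interpreted as the sets that the maximizer can force. Two forms are *$\varepsilon$-close* if $X^\varepsilon$ belongs to either of them whenever $X$ belongs to the other.

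(ii) A *network* has finitely many nodes, each inner or terminal, and a form $\mathcal G_q$ at each inner node. All arrows end at nodes of the network.

(iii) A *plan* from an inner node $q$ is a finite tree of consecutive arrows, rooted at $q$, in which the arrows leaving each nonleaf vertex constitute a member of the form at the corresponding node. It is *complete* if all its branches end at terminal nodes. The *closure* $\mathcal G_q^*$ consists of the sets that contain the products along all branches of some complete plan from $q$.

**Lemma 4.1.** (i) *If each form of a network is replaced by an $\varepsilon$-close form, the old and new closures are $\varepsilon$-close.*

(ii) *Suppose that a rule cuts sequences of arrows into consecutive pieces. The end of a piece is decided from the arrows of that piece read so far, and occurs at the latest at a terminal node. Assign to each piece an arrow within distance $\varepsilon\ge0$ of its product. Let $\mathcal B_q$ consist of the sets that contain the arrows assigned to all branches of some plan from $q$ whose branches are single pieces. Then $\mathcal B_q^*$ and $\mathcal G_q^*$ are $\varepsilon$-close.*

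*Proof.* (i) Given a complete plan for one network, we build a plan for the other in which every vertex shadows a vertex of the given plan. If $X$ is the set of arrows leaving the shadowed vertex, use a finite member of the other form contained in $X^\varepsilon$, and let each of its arrows shadow an arrow of $X$ within distance $\varepsilon$. Now apply (4.1).

(ii) A complete plan for $(\mathcal B_q)$ yields one for $(\mathcal G_q)$ when each step is replaced by a plan that witnesses it. Conversely, cut a complete plan for $(\mathcal G_q)$ into pieces. If several pieces starting at the same vertex are assigned the same arrow, keep only one of them. This gives a complete plan for $(\mathcal B_q)$. In both directions, (4.1) compares the products. ∎

We use monadic second-order formulas over $(\mathbb N,<)$. These are built from order, membership, Boolean operations, and quantifiers over integers and over sets of integers. By the theorem of Büchi (1962) (see also Thomas (1997)), the tuples of subsets of $\mathbb N$ that satisfy a given formula, coded as infinite words, are exactly those accepted by some finite nondeterministic Büchi automaton. The set of states that the automaton can reach after $s$ blank letters is ultimately periodic in $s$. Hence each formula admits integers $s_0,P\ge1$ such that
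$$
\text{on tuples of subsets of }[s_0,\infty)\text{, its truth value is invariant under translation by }P. \tag{4.2}
$$

**Definition 4.3.** Fix an integer $b\ge2$. A form $\mathcal G$ is *regular* (in base $b$) if there are a finite set $\mathcal F$ of arrows and a formula $\varphi$ such that
$$
X\in\mathcal G\iff\varphi\big((X_\alpha)_{\alpha\in\mathcal F}\big),\qquad\text{where }X_\alpha:=\{s\in\mathbb N\colon b^s\alpha\in X\}.
$$
A form is *tame* if, for every $\varepsilon>0$, it is $\varepsilon$-close to a regular form.

Consider a network of regular forms, and let $\mathcal F$ be the union of their finite sets of arrows. We may and do restrict all plans to the arrows $b^s\alpha$ with $\alpha\in\mathcal F$ and $s\in\mathbb N$. For some power $\kappa$ of $b$, their weights satisfy
$$
\min_iw_i\ge1/\kappa,\qquad\max_iw_i\le\kappa\min_iw_i. \tag{4.3}
$$

For an integer $K\ge2$, let $R(t)$ be the largest element of
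$$
\mathbb D:=\{b^s(1+j/K)\colon s\in\mathbb Z,\ j=0,1,\dots,(b-1)K-1\}
$$
not exceeding $t>0$. The function $R$ is nondecreasing, commutes with multiplication by $b$, and is constant on a right neighbourhood of every point. Also, $(1-1/K)t\le R(t)\le t$. We apply $R$ to an arrow by rounding each weight.

Products and rounding preserve (4.3). Let $\mathcal R$ be the set of arrows between nodes of the network that satisfy (4.3) and have weights in $\mathbb D$. Each element of $\mathcal R$ is uniquely of the form $b^s\gamma_0$, with $s\in\mathbb N$ and $\gamma_0$ in a fixed finite set $\mathcal R_0$.

A *machine* reads consecutive arrows and stores one element of $\mathcal R$. After the first arrow $\alpha$ it stores $R(\alpha)$, and it halts if $\alpha$ ends at a terminal node. Afterwards, with $\gamma$ stored and $\alpha$ read, it stores an arrow $\gamma*\alpha\in\mathcal R$ with the same endpoints as $\gamma\alpha$, and decides from $(\gamma,\alpha)$ whether to halt. It must halt at terminal nodes. Its output is the last arrow stored.

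The machine is *local* if the following two conditions hold.

- Multiplying both $\gamma$ and $\alpha$ by $b$ multiplies $\gamma*\alpha$ by $b$ and leaves the decision unchanged.
- There is a $D$ such that, for $\gamma=b^s\gamma_0$ and $\alpha=b^t\alpha_0$ with $\gamma_0\in\mathcal R_0$ and $\alpha_0\in\mathcal F$, the result and the decision do not depend on $t$ in the range $t\le s-D$, nor on $s$ in the range $s\le t-D$.

The *form of the machine* at $q$ consists of the sets that contain all outputs along some plan from $q$ whose branches end exactly when the machine halts.

**Lemma 4.2.** *The form of a local machine is regular.*

*Proof.* Fix $\gamma_0,\gamma_1\in\mathcal R_0$, $\alpha_0\in\mathcal F$, and one of the two decisions. Consider the triples $(s,t,u)$ for which $(b^s\gamma_0)*(b^t\alpha_0)=b^u\gamma_1$ and this decision is taken. By locality, they are described by a finite Boolean combination of comparisons of $s-t$, $u-s$, and $u-t$ with constants. They are therefore definable by a formula.

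Given $X$, call $W\subset\mathcal R$ *closed* if it contains every $\gamma$ with the following property: the form at the endpoint of $\gamma$ contains the set of those $\alpha$ on which the machine, with $\gamma$ stored, either halts in $X$ or continues in $W$. Subsets of $\mathcal R$ are $\mathcal R_0$-tuples of subsets of $\mathbb N$, and the forms are regular. Hence closedness is expressible by a formula, and so is membership of the least closed set $W_X$.

Every member of a form contains a finite member. It follows that $W_X$ is exactly the set of stored arrows from which some finite plan guarantees an output in $X$. Thus $X$ belongs to the form of the machine if and only if $\mathcal G_q$ contains the set of first arrows on which the machine halts in $X$ or continues in $W_X$. This condition is again expressible by a formula. ∎

The rule $\gamma*\alpha=R(\gamma\alpha)$, with halting only at terminal nodes, is local, because $R$ is constant to the right of each point. Letting $K\to\infty$ and using Lemma 4.1(i), we obtain the *composition rule*: a network of tame forms in which every branch has at most two arrows has tame closures.

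In long products, rounding is harmless as long as each factor is not too small compared with the stored arrow. Precisely, given $\eta,\delta>0$, for all large $K$ and all $\gamma,\alpha$ satisfying (4.3),
$$
\min\alpha\ge\eta\min\gamma\ \Longrightarrow\ R(\gamma\alpha)=\gamma\alpha'\text{ for some }\alpha'\text{ with }\operatorname{dist}(\alpha,\alpha')\le\delta. \tag{4.4}
$$
Indeed, rounding lowers each weight of $\gamma\alpha$ by at most $\kappa(1+1/\eta)K^{-1}\min\alpha$, and this loss can be charged to $\alpha$. We also take $K$ so large that $R$ moves every arrow by at most $\delta$. The next lemma deals with small factors.

**Lemma 4.3.** *Suppose that a network has one inner node, that its form $\mathcal G$ is regular, and that every loop in $\mathcal F$ has the identity as its map. Then $\mathcal G^*$ is tame.*

*Proof.* Let $d$ be the dimension of the inner node. Given $\varepsilon>0$, choose $\eta>0$ so that
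$$
d\kappa\sqrt{\kappa b\eta}\le\frac{\mathrm e^\varepsilon-1}{\mathrm e^\varepsilon+1}.
$$

Consider the following machine. On a terminal arrow it stores $R(\gamma\alpha)$ and halts. On a loop it stores $R(\gamma\,(\theta\alpha))$ and continues, where $\theta$ is the least of $1,b,b^2,\dots$ such that $\theta\min\alpha\ge\eta\min\gamma$. Call $\theta\alpha$ the *inflated* arrow, and set $\theta=1$ for the first arrow and for terminal arrows. When a loop $b^t\alpha_0$ is much smaller than $\gamma$, its inflated version does not depend on $t$. Hence the machine is local.

Define $\mathcal G'$ in the same way as $\mathcal G^*$, but using the exact product of the inflated arrows. By (4.4) and (4.1), the form of the machine is $2\delta$-close to $\mathcal G'$, where $\delta$ is as small as we wish. By Lemma 4.2, it suffices to show that $\mathcal G'$ and $\mathcal G^*$ are $\varepsilon$-close.

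Suppose that $X\in\mathcal G^*$ but $X^\varepsilon\notin\mathcal G'$. Call a finite sequence $h$ of loops *good* if there is a complete plan such that $h$, followed by any of its branches, has product in $X$. The *rank* of $h$ is the least height of such a plan. Call $h'$ *bad* if there is no complete plan such that $h'$, followed by any of its branches, has inflated product in $X^\varepsilon$. The empty sequence is both good and bad.

Starting from two empty sequences, we maintain a good $h$ and a bad $h'$. Let $x\in\mathbb R^d$ be the total weight of $h$, let $y$ be the total inflated weight of $h'$, and put $\Sigma:=|x|_1+|y|_1$. We shall preserve the inequality
$$
|x-y|_2^2\le\kappa b\eta\,\Sigma^2. \tag{4.5}
$$
Since $\Sigma\le d\kappa(x_i+y_i)$ for every $i$, this inequality implies that
$$
\mathrm e^{-\varepsilon}x_i\le y_i\le \mathrm e^{\varepsilon}x_i,\qquad i=1,\dots,d. \tag{4.6}
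$$

The first arrows of a plan of least height for $h$ constitute a finite member of $\mathcal G$. Because $h'$ is bad, one of these arrows, say $\alpha=(\sigma,w)$, is of one of the following two kinds:

- a terminal arrow such that the inflated product of $h'\alpha$ lies outside $X^\varepsilon$;
- a loop such that $h'\alpha$ is bad.

In the first case $(\sigma,x\circ\sigma+w)\in X$ and $(\sigma,y\circ\sigma+w)\notin X^\varepsilon$, contrary to (4.6). So the second case occurs, and $h\alpha$ is good and of smaller rank than $h$. We are therefore free to append $\alpha$ to either sequence or to both.

Let $\theta$ be the inflation factor of $\alpha$ after $h'$. If $\theta=1$, append $\alpha$ to both sequences, which leaves $x-y$ unchanged. If $\theta>1$, append it only to $h$ when $\langle x-y,w\rangle\le0$, and only to $h'$ otherwise. Let $u\in\{w,\theta w\}$ be the vector added. Then $|x-y|_2^2$ grows by at most $|u|_2^2$.

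Rounding is downwards, so the weights stored after $h'$ are at most $y$. The minimality of $\theta$ and (4.3) thus give $\|u\|\le\kappa b\eta\Sigma$. Consequently,
$$
|u|_2^2\le\kappa b\eta\,\Sigma|u|_1\le\kappa b\eta\big((\Sigma+|u|_1)^2-\Sigma^2\big),
$$
and (4.5) is preserved.

The construction therefore continues forever. But $h$ can be extended only finitely often, and each extension of $h'$ adds at least $1/\kappa$ to every component of $y$. This contradicts (4.6).

The same argument applies when $X\in\mathcal G'$ and $X^\varepsilon\notin\mathcal G^*$. The rank is then attached to the inflated sequence, and the rule for appending is unchanged. ∎

**Lemma 4.4.** *The closures of a network of tame forms are tame.*

*Proof.* By Lemma 4.1(i), we may suppose that the forms are regular. We use induction on the largest dimension $d$ of an inner node.

For a given $d$, it is enough to treat networks with one inner node. This is the usual elimination of states from an automaton. To find the closure at $q$, choose another inner node $q'$ and cut each sequence of arrows at every visit to a node other than $q'$. The forms of the pieces are tame, by the one-node case at $q'$ and the composition rule. By Lemma 4.1(ii), they give a network with fewer inner nodes and the same closure at $q$.

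So let $q$ be the only inner node, with dimension $d$ and regular form $\mathcal G$. If $d=1$, Lemma 4.3 applies. Suppose that $d>1$.

*Step 1: removal of identity loops.* Cut each sequence after every loop whose map is not the identity. The form $\mathcal H$ of the pieces is tame: apply Lemma 4.3 with these loops redirected to a terminal copy of $q$. Moreover, $\mathcal H^*=\mathcal G^*$.

Membership of a set in $\mathcal H$ is unaffected by deleting its loops with identity map. Take a regular form that is $\varepsilon$-close to $\mathcal H$, and retain only those members that remain members after this deletion. The resulting form is regular and is still $\varepsilon$-close to $\mathcal H$. By Lemma 4.1(i), we may therefore assume that no loop in $\mathcal F$ has the identity map. Since the maps are nondecreasing, every loop now has $\sigma(i)=\sigma(i+1)$ for some $i$.

*Step 2: merging two registers.* Fix a small $\eta>0$ and consider the following local machine. With $\gamma=(\sigma_\gamma,w_\gamma)$ stored and $\alpha=(\sigma,w)$ read,

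- if $\alpha$ is terminal, it stores $R(\gamma\alpha)$ and halts;
- if $\alpha$ is a loop and $\min\alpha\ge\eta\min\gamma$, it stores $R(\gamma\alpha)$ and continues;
- if $\alpha$ is a loop and $\min\alpha<\eta\min\gamma$, it stores $(\sigma_\gamma\circ\sigma,\,w_\gamma\circ\sigma)$ and halts.

By (4.3), (4.4), and (4.1), the output is within $2\delta+\kappa\eta$ of the product of the arrows read. The form $\mathcal B$ of this machine is regular, and $\mathcal B^*$ is $(2\delta+\kappa\eta)$-close to $\mathcal G^*$ by Lemma 4.1(ii). Since $\eta$ and $\delta$ are arbitrary, it remains to show that $\mathcal B^*$ is tame.

*Step 3: reduction of the dimension.* Every loop $\alpha=(\sigma,w)$ that this machine can output has $\sigma(i)=\sigma(i+1)$ and $w_i=w_{i+1}$ for some $i$. Take the least such $i$. Let $\chi_i\colon\{1,\dots,d\}\to\{1,\dots,d-1\}$ be the nondecreasing surjection that identifies $i$ and $i+1$. Then $\alpha=(\hat\sigma\circ\chi_i,\hat w\circ\chi_i)$, and we regard $\hat\alpha:=(\hat\sigma,\hat w)$ as an arrow from $q$ to a new node $q_i$ of dimension $d-1$. For terminal arrows put $\hat\alpha:=\alpha$.

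At $q$, place the image of $\mathcal B$ under $\alpha\mapsto\hat\alpha$. At $q_j$, place its image under $\alpha\mapsto(\chi_j\circ\hat\sigma,\hat w)$. Here a set belongs to the image form if its preimage belongs to $\mathcal B$. These maps commute with scalar multiplication, so the new forms are regular.

Plans for $\mathcal B$ and plans for the new network correspond by taking images and choosing preimages. Corresponding branches have the same product, because
$$
(\hat\sigma\circ\chi_i,\hat w\circ\chi_i)(\sigma',w')=(\hat\sigma,\hat w)(\chi_i\circ\sigma',w').
$$
Hence $\mathcal B^*$ is the closure of the new network at $q$. No arrow of that network returns to $q$, and its other inner nodes have dimension $d-1$. The induction hypothesis and the composition rule show that $\mathcal B^*$ is tame. ∎

A network is *finite* if membership of a set in each of its forms depends only on the intersection of that set with a fixed finite set of arrows. Its forms are then regular in every base.

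**Lemma 4.5.** (Scale invariance.) *Let $\mathcal G^*$ be a closure of a finite network. For every $\varepsilon>0$ there is a $t_0$ with the following property. If $X\in\mathcal G^*$, $c>0$, and all weights of the arrows in $X$ and in $cX$ are at least $t_0$, then $(cX)^\varepsilon\in\mathcal G^*$.*

*Proof.* Put $\delta:=\varepsilon/5$. For $b=2,3$, Lemma 4.4 gives a form $\mathcal H_b$ that is regular in base $b$ and $\delta$-close to $\mathcal G^*$. By (4.2), there are $P_b\ge1$ and $t_1$ such that, whenever all weights in a set $X'$ are at least $t_1$,
$$
X'\in\mathcal H_b\iff b^{jP_b}X'\in\mathcal H_b,\qquad j\in\mathbb N.
$$
Let $t_0:=\mathrm e^\varepsilon t_1$. Since $\log2/\log3$ is irrational, there are $j,j'\in\mathbb N$ such that $c_2:=2^{jP_2}$ and $c_3:=3^{j'P_3}$ satisfy $|\log(c_2/c_3)-\log c|\le\delta$. We obtain, in turn,
$$
X^\delta\in\mathcal H_2,\qquad c_2X^\delta\in\mathcal H_2,\qquad c_2X^{3\delta}\in\mathcal H_3,\qquad \frac{c_2}{c_3}X^{3\delta}\in\mathcal H_3,\qquad\frac{c_2}{c_3}X^{4\delta}\in\mathcal G^*.
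$$
The last set is contained in $(cX)^{\varepsilon}$. ∎

## 5. Proof of Theorem 3.1

We first compare the original and transformed games. We then approximate the transformed game by a recursion with finitely many registers (Lemma 5.1) and apply scale invariance to that recursion (Lemma 5.2).

*Proof of Lemma 3.1.* Put $I:=S\times O\times\Lambda$ and $N:=1+|I|\,|G|^{|I|}$. Since these cardinalities do not depend on $L$, we can take $L$ so large that
$$
N^2\le \mathrm e^{\varepsilon L},\qquad|O|\,|\Lambda|\le \mathrm e^{\varepsilon L}.
$$
For $i=(x,o,m)$, write $P_i(\pi,\tau)$ for the left-hand side of (3.1).

*Step 1: the policy $\tau^*$.* Suppose that $\psi$ is not safe. Consider the finite game in which the controller chooses a labelled policy $\pi$, the opponent chooses a pair $(i,\tau)$, and the payoff is $P_i(\pi,\tau)-\psi(i)$. Its value is positive. The minimax theorem therefore gives $L$-stage policies $\tau_i^\psi$, $i\in I$, such that
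$$
\text{every labelled policy }\pi\text{ has }P_i(\pi,\tau_i^\psi)>\psi(i)\text{ for some }i. \tag{5.1}
$$
For safe $\psi$, choose the $\tau_i^\psi$ arbitrarily. Let $\tau^*$ be the mixture, with equal weights $1/N$, of all the $\tau_i^\psi$ and of the policy that draws its actions independently and uniformly.

*Step 2: one block.* Let $\pi$ be a pure $L$-stage policy. Because of the uniform component, every event concerning the block has a $\mathrm P_x^{\pi,\tau^*}$-probability $t$ that is either 0 or at least $\rho^L/N$. Let $[t]$ be the least element of $G$ that is not smaller than $\min\{1,Nt\}$. For such probabilities,
$$
t\le[t]\le N\mathrm e^{\varepsilon L}t. \tag{5.2}
$$

For $h\in Y^L$, let $K_h(x,o)$ be the $\mathrm P_x^{\pi,\tau^*}$-probability that the summary is $o$ and the controller's signals are $h$. Turn $\pi$ into a labelled policy by assigning to $h$ the label $m(h):=([K_h(x,o)])_{x,o}$, and define
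$$
\psi(x,o,m):=\Big[\sum_{h\colon m(h)=m}K_h(x,o)\Big].
$$
Every component $\tau$ of $\tau^*$ satisfies $P_i(\pi,\tau)\le\min\{1,NP_i(\pi,\tau^*)\}\le\psi(i)$ for all $i$. By (5.1), $\psi$ is safe.

Let $n_m$ be the number of sequences $h$ with label $m$. If $n_m=0$ then $\psi(\cdot,\cdot,m)=0$. If $m(h)=m(h')$ then $K_{h'}\le N\mathrm e^{\varepsilon L}K_h$, by (5.2). A second use of (5.2) gives
$$
\psi(\cdot,\cdot,m)\le \mathrm e^{3\varepsilon L}\,n_m\,K_h\qquad\text{whenever }m(h)=m. \tag{5.3}
$$

*Step 3: the lower bound.* Define $F:=\exp(kL\Phi(\hat\xi))$ on tracks of length $k$. For a nonnegative function $\mu$ on tracks of length $s-1$ and a nonnegative function $K$ on $S\times O$, put
$$
(\mu\otimes K)(x_0,o_1,\dots,o_s):=\mu(x_0,o_1,\dots,o_{s-1})\,K(x_{s-1},o_s).
$$
Set
$$
D_k(\mu):=\max(\mu F),\qquad D_{s-1}(\mu):=\min_{\psi\text{ safe}}\max_mD_s(\mu\otimes\psi(\cdot,\cdot,m)).
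$$
These functionals are monotone and positively homogeneous, and $D_0(1)=\exp(kL\tilde v_k(\Phi))$. Apply (5.3) with a label that is maximizing for the table of Step 2. For every pure block policy, this gives
$$
\sum_hD_s(\mu\otimes K_h)\ge \mathrm e^{-3\varepsilon L}D_{s-1}(\mu). \tag{5.4}
$$

Now let a pure policy $\pi$ play against $\tau^\infty$, and regard $F$ as a function of $X_0$ and of the first $k$ summaries. For a sequence $\mathbf h$ of the controller's signals over $s$ blocks, let $\mu_{\mathbf h}$ give the joint probability of $\mathbf h$ and of each track of length $s$. Since the opponent restarts, $\mu_{\mathbf hh}=\mu_{\mathbf h}\otimes K_h$, where $K_h$ refers to the block policy used after $\mathbf h$. Iterating (5.4), we obtain
$$
\mathrm E^{\pi,\tau^\infty}[F]\ge\sum_{\mathbf h\in Y^{kL}}D_k(\mu_{\mathbf h})\ge \mathrm e^{-3\varepsilon kL}D_0(1)\min_{x\colon\nu(x)>0}\nu(x). \tag{5.5}
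$$
The resulting lower bound extends to all $\pi$ by averaging.

*Step 4: the upper bound.* Let the controller follow an optimal strategy of the minimizer in the transformed game. When it prescribes $\psi_s$, she plays in block $s$, with fresh randomization, a labelled policy that witnesses the safety of $\psi_s$. She treats the resulting label as the maximizer's reply.

Given the past and the opponent's pure policy, the opponent's behaviour in a block is an $L$-stage policy. By (3.1), a given track and a given sequence of labels therefore have joint probability at most $\nu(x_0)\prod_s\psi_s(x_{s-1},o_s,m_s)$. Summing over tracks and labels gives, for every $\tau$,
$$
\mathrm E^{\pi,\tau}[F]\le(|O|\,|\Lambda|)^kD_0(1)\le \mathrm e^{\varepsilon kL}D_0(1). \tag{5.6}
$$

Finally, the distance between $\xi_n$ and the path of the realized track is at most $\varepsilon+O(L/n)$. For large $n$, it follows that
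$$
|n\Phi(\xi_n)-\log F|\le n\,\omega_\Phi(2\varepsilon)+L\|\Phi\|.
$$
The lemma follows from (5.5), (5.6), and the boundedness of $\tilde v_k(\Phi)$. ∎

From now on $\varepsilon$ and $L$ are fixed. We first consider functionals of the form
$$
\Phi(\xi)=\phi\Big(\int_0^1f(u)\,\mathrm d\xi(u)\Big), \tag{5.7}
$$
where $f$ is a continuous function with values in the $r\times|\mathbb T|$ matrices, and $\phi\colon\mathbb R^r\to\mathbb R$ is Lipschitz and has an integer period in each variable. Let $\delta$ be the reciprocal of a positive integer, and let $\Gamma$ be the finite grid $\delta\mathbb Z^r$ modulo these periods. Put
$$
c_f:=\max\{|f(u)\Delta|_1\colon u\in[0,1],\ \Delta\in\mathcal N\}.
$$

The *edges* of a pair $(\psi,m)$ are the tuples $e=(x,x',\Delta,\ell)$ with
$$
\ell=L^{-1}\log\psi(x,(x',\Delta),m)>-\infty .
$$
We say that $e$ goes from $x$ to $x'$. Given a play of the transformed game, let $U_0$ be the support of $\nu$, and let $U_s$ be the set of states reached from $U_{s-1}$ by edges of $(\psi_s,m_s)$.

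For $c\in\Gamma$, $u\in[0,1]$, and a function $W$ on $U\times\Gamma$ with $x\in U$, define
$$
g_{e,c}(u,W):=\ell+\frac1\delta\sum_{i=1}^r|z_i|\,\big[W(x,c+\delta\operatorname{sgn}(z_i)\mathbf e_i)-W(x,c)\big],\qquad z:=f(u)\Delta,
$$
where $\mathbf e_i$ is the $i$th unit vector. This function is continuous in $(u,W)$. For $k\ge c_f/\delta$, define $W_s$ on $U_s\times\Gamma$ by $W_0(x,c):=k\phi(c)$ and
$$
W_s(x',c):=\max_e\big[W_{s-1}(x,c)+g_{e,c}(s/k,W_{s-1}/k)\big]. \tag{5.8}
$$
The maximum runs over the edges of $(\psi_s,m_s)$ from some $x\in U_{s-1}$ to $x'$.

The bracket in (5.8) equals $\ell+\mathrm E[W_{s-1}(x,c+\zeta)]$, where $\zeta=\delta\operatorname{sgn}(z_i)\mathbf e_i$ with probability $|z_i|/(\delta k)$, and $\zeta=0$ otherwise. Hence the map $W_{s-1}\mapsto W_s$ is monotone and commutes with the addition of constants. In particular, it is nonexpansive in the supremum norm.

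Let $\hat v_k$ be the value of the transformed game when (3.2) is replaced by $k^{-1}\max_{x\in U_k}W_k(x,0)$, with $\max\emptyset=-\infty$. By (3.3), the sequence $\{\hat v_k\}$ is bounded.

**Lemma 5.1.** *For $\Phi$ as in (5.7), $\limsup_{k\to\infty}|\hat v_k-\tilde v_k(\Phi)|\le\operatorname{Lip}(\phi)\sqrt{\delta c_f}$.*

*Proof.* Fix a play. If $U_k$ is empty, both payoffs are $-\infty$. Otherwise, up to an error that tends to 0 uniformly over plays, (3.2) equals the maximum of
$$
\frac1k\sum_{s=1}^k\ell_s+\phi\Big(\frac1k\sum_{s=1}^kz^s\Big),\qquad z^s:=f(s/k)\Delta_s, \tag{5.9}
$$
over chains of consecutive edges $e_1,\dots,e_k$ starting in $U_0$.

Equation (5.8) is the dynamic programming equation of the following problem. Such a chain is chosen backwards, in the order $e_k,\dots,e_1$. After $e_s$ is chosen, a jump $\zeta_s$ with the above law is drawn and observed. The reward is $\sum_s\ell_s+k\phi(\sum_s\zeta_s)$.

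The conditional mean of $\zeta_s$ is $z^s/k$, and its conditional second moment is at most $\delta c_f/k$. By the orthogonality of martingale differences, under every strategy,
$$
\mathrm E\Big|\sum_s(\zeta_s-z^s/k)\Big|_2^2\le\delta c_f.
$$
The expected reward divided by $k$ thus differs from the expectation of (5.9) by at most $\operatorname{Lip}(\phi)\sqrt{\delta c_f}$. The largest expectation of (5.9) over strategies is its maximum over chains. This compares the two payoffs on every play, and hence the two values. ∎

**Lemma 5.2.** *For each fixed $\delta$, the sequence $\{\hat v_k\}$ converges.*

*Proof.* The increments in (5.8) depend on $k$ and on the current registers. We remove this dependence by having the minimizer announce the normalized registers, while allowing the maximizer to stop and check the announcement.

Let $\bar\ell$ be the largest value of $|\ell|$ over all edges, and put
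$$
R_0:=\|\phi\|+\bar\ell+1,\qquad\mathcal K_U:=[0,1]\times[-R_0,R_0]^{U\times\Gamma}.
$$
The arguments of $g_{e,c}$ in (5.8) lie in $\mathcal K_{U_{s-1}}$. Let $H\ge1$ bound all the $|g_{e,c}|$ on these compact sets.

For $\eta\in(0,1)$, let $\omega(\eta)$ be the largest change in any $g_{e,c}$ between a point of $\mathcal K_U$ and a point of $[0,1]\times\mathbb R^{U\times\Gamma}$ at supremum distance at most $2\eta$ from it. Then $\omega(\eta)\to0$ as $\eta\to0$. Fix $\eta$ with $\omega:=\omega(\eta)\le1$, and choose a finite $\eta$-net $\Theta_U\subset\mathcal K_U$ for each nonempty $U\subset S$.

*Step 1: a game that does not depend on $k$.* Start with $U=U_0$. In round $s$, the minimizer announces a safe table $\psi$ and a point $\theta\in\Theta_U$. The maximizer may stop. Otherwise he chooses a label $m$ for which the next set $U'$ is nonempty and, for each $(x',c)\in U'\times\Gamma$, an edge $e$ of $(\psi,m)$ from some $x\in U$ to $x'$. The registers are updated by
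$$
Q_s(x',c)=Q_{s-1}(x,c)+g_{e,c}(\theta). \tag{5.10}
$$

This game is described by a finite network, as follows.

- An inner node is a list consisting of a clock followed by the elements of $U\times\Gamma$ in some order.
- A continuing move is an arrow whose map sends the clock to the clock and $(x',c)$ to $(x,c)$. The new list is ordered so that this map is nondecreasing. The weights are $3H$ for the clock and $3H+g_{e,c}(\theta)$ for $(x',c)$.
- Stopping is an arrow with identity map and all weights $3H$. It ends at a terminal node that records the list and $\theta$.
- A set belongs to the form at a node if, for every announcement, it contains one of the maximizer's replies.

The closure $\mathcal G^*$ at the initial node consists of the sets in which the maximizer can force the game to end.

For a product $\alpha=(\sigma,w)$ that ends at a terminal node, define
$$
\operatorname{pos}_k(\alpha)=(u,\bar Q):=\Big(\frac{w_{\rm clock}}{3Hk},\ \Big(\phi(c)+\frac{w_{x,c}-w_{\rm clock}}k\Big)_{x,c}\Big).
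$$
If $Q_0(x,c)=k\phi(c)$ and the game stops in round $s$, this point is $(s/k,Q_{s-1}/k)$. We call the latter the $k$-position in round $s$.

*Step 2: the maximizer at horizon $k$.* Let $k\ge\max\{1/\eta,c_f/\delta\}$ and $Q_0=k\phi$. The maximizer chooses labels by an optimal strategy for $\hat v_k$, and chooses edges that maximize (5.10). He stops in the first round $s\ge\eta k$ in which $\theta$ is at distance greater than $2\eta$ from the $k$-position, and in round $k$ at the latest.

Let $W_s$ follow (5.8) along the same tables and labels. In a round $s<\eta k$, the distance $\|Q_s-W_s\|$ grows by at most $2H$. In a later round without stopping it grows by at most $\omega$, by nonexpansiveness. If round $k$ is reached, optimality gives $\max_xW_{k-1}(x,0)\ge k\hat v_k-H$.

Thus the set $X$ of possible outcomes of this strategy belongs to $\mathcal G^*$. Each $\alpha\in X$ has $\eta\le u\le1$, has all weights in $[2H\eta k,4Hk]$, and satisfies
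$$
\|\operatorname{pos}_k(\alpha)-\theta\|>2\eta\qquad\text{or}\qquad u=1,\ \ \max_x\bar Q(x,0)\ge\hat v_k-3H\eta-\omega.
$$

*Step 3: change of scale.* Put $\varepsilon':=\eta/(8H)$. By Lemma 4.5, there is a $k_0\ge\max\{1/\eta,c_f/\delta\}$ such that, for all $k,k'\ge k_0$,
$$
X':=\big(\mathrm e^{-\varepsilon'}(k'/k)X\big)^{\varepsilon'}\in\mathcal G^*.
$$
For each $\alpha'\in X'$ there is an $\alpha\in X$, with the same terminal node, such that $\mathrm e^{-2\varepsilon'}w/k\le w'/k'\le w/k$. It follows that
$$
\|\operatorname{pos}_{k'}(\alpha')-\operatorname{pos}_k(\alpha)\|\le8H\varepsilon'=\eta .
$$
Writing $\operatorname{pos}_{k'}(\alpha')=(u',\bar Q')$, we have $u'\le1$ and
$$
\|\operatorname{pos}_{k'}(\alpha')-\theta\|>\eta\qquad\text{or}\qquad u'\ge1-\eta,\ \ \max_x\bar Q'(x,0)\ge\hat v_k-4H\eta-\omega. \tag{5.11}
$$

*Step 4: the minimizer at horizon $k'$.* Let the maximizer follow a plan that forces $X'$. Since $u'\le1$, he stops by round $k'$. Take $Q_0=k'\phi$, and let $W_s$ now follow (5.8) with horizon $k'$. The minimizer chooses tables by an optimal strategy for $\hat v_{k'}$, and announces a point $\theta$ within $\eta$ of the $k'$-position.

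Such announcements are always possible. Indeed, as long as they have been made, the averaging form of (5.8) and its monotonicity give, for any choice of edges,
$$
\|Q_s\|\le\|Q_{s-1}\|+\bar\ell+\omega,\qquad Q_s\le W_s+s\omega .
$$
The first inequality keeps the $k'$-position in $\mathcal K_U$.

The first alternative in (5.11) is therefore excluded. The game stops in a round $s\ge(1-\eta)k'$, with
$$
\max_xW_{s-1}(x,0)\ge k'(\hat v_k-4H\eta-2\omega).
$$
At most $2\eta k'$ rounds of the game defining $\hat v_{k'}$ remain. By (3.3), the maximizer can choose labels in these rounds so that $\max_xW(x,0)$ decreases by at most $H$ per round. Since the minimizer's strategy is optimal,
$$
\hat v_{k'}\ge\hat v_k-6H\eta-2\omega(\eta)\qquad\text{for all }k,k'\ge k_0.
$$
The constant $H$ does not depend on $\eta$, so $\{\hat v_k\}$ is a Cauchy sequence. ∎

*Proof of Theorem 3.1.* Letting $\delta\to0$ in Lemmas 5.1 and 5.2 shows that $\tilde v_k(\Phi)$ converges for every $\Phi$ of the form (5.7).

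Polynomials in the integrals $\int f\,\mathrm d\xi$ form an algebra that contains the constants and separates the points of $\mathcal X$. On a bounded set, a polynomial coincides with a Lipschitz function having integer periods. By the Stone–Weierstrass theorem, the functionals (5.7) are therefore dense among the continuous functions on $\mathcal X$. Since $|\tilde v_k(\Phi)-\tilde v_k(\Phi')|\le\|\Phi-\Phi'\|$, the sequence $\tilde v_k(\Phi)$ converges for every continuous $\Phi$.

Lemma 3.1 now gives
$$
\limsup_{n\to\infty}v_n(\Phi)-6\varepsilon-2\omega_\Phi(2\varepsilon)\le\liminf_{n\to\infty}\min_\pi J_n(\pi,\tau^\infty,\Phi)\le\liminf_{n\to\infty}v_n(\Phi).
$$
Letting $\varepsilon\to0$ in the outer terms proves part (i). The first inequality is then part (ii). ∎

*Proof of Corollary 3.1.* (i) Under any pair of policies, the law of the nonstationary $n$-stage play has density $\prod_{t<n}p_{n,t}(T_t)/p(T_t)$ with respect to the law of the stationary play. Define
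$$
\Phi(\xi):=\sum_{T\in\mathbb T}\int_0^1\Big(\lambda C^u(T)+\log\frac{p^u(T)}{p(T)}\Big)\,\mathrm d\xi_T(u).
$$
This functional is continuous on $\mathcal X$, being a uniform limit of Riemann sums. By Assumption 2.1, the nonstationary expectation in (2.1) equals $\mathrm e^{o(n)}\,\mathrm E^{\pi,\tau}[\mathrm e^{n\Phi(\xi_n)}]$, uniformly in the policies.

For $\lambda>0$, it follows that $V_n/n\to v(\Phi)/\lambda$. For $\lambda<0$, the controller maximizes this expectation and the opponent minimizes it. Theorem 3.1 then applies to the model in which the players are interchanged.

(ii) Fix $a>0$, and let $n:=\lceil a/(1-\beta)\rceil$. The stages after the first $n$ change the normalized discounted value by at most $\|C\|\mathrm e^{-a}$. As $\beta\uparrow1$, we have $(1-\beta)n\to a$ and $\max_{t<n}|\beta^t-\mathrm e^{-at/n}|\to0$. Apply part (i) with $C^u=\mathrm e^{-au}C$ and $p^u=p$. It shows that the upper and lower limits of the normalized discounted value differ by at most $2\|C\|\mathrm e^{-a}$. Now let $a\to\infty$.

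(iii) The average cost is $\bar C(\xi_n)$, where $\bar C(\xi):=\sum_TC(T)\xi_T(1)$. For $r'<r$ and $K>0$, the functional $\Phi:=-K(r-\bar C)^+$ satisfies
$$
\mathbf 1\{\bar C\ge r\}\le \mathrm e^{n\Phi}\le\mathbf 1\{\bar C\ge r'\}+\mathrm e^{-nK(r-r')}.
$$
Therefore,
$$
\limsup_{n\to\infty}I_n(r)\le v(\Phi)\le\max\Big\{\liminf_{n\to\infty}I_n(r'),\,-K(r-r')\Big\}.
$$
Let $K\to\infty$ and then $r'\uparrow r$. It follows that $I_n(r)$ converges at every point at which the nonincreasing function $\liminf_nI_n(\cdot)$, with values in $[-\infty,0]$, is left-continuous. This excludes at most countably many points. ∎

Finiteness of the model is used twice: in the bound on the number of tables and in the induction on the number of registers. It remains open whether Theorem 3.1 holds for compact action sets, as allowed by Cavazos-Cadena and Montes-de-Oca (2005), and whether $v(\Phi)$ is the value of an explicit differential game.
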